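# Normalization in Fictitious Play: Finite-Time Locking and Harris's Conjecture

Claude

*Autonomous unpublished manuscript*

**Abstract.** Harris conjectured in 1998 that every continuous-time fictitious play of a finite weighted potential game converges at rate $1/t$, both in payoffs and in strategies. We settle the conjecture by treating beliefs as normalized action counts, as in the speed-regulation description of transformers. We prove that every play *locks* in finite time: from some moment on, each action still in use is a best response at all times. The payoff half of the conjecture follows for every game. The strategy half holds for two players but fails for three, where the rate can be $t^{-1/k}$ for any $k$. In every game, both halves hold for almost every initial belief.

## 1 Introduction

In fictitious play (Brown, 1951), players count each other's past actions and respond optimally to the resulting frequencies. In potential games these frequencies approach the set of Nash equilibria, in discrete time (Monderer and Shapley, 1996) and in continuous time (Harris, 1998). Harris proved a uniform rate of $1/t$ for zero-sum games and observed that convergence in weighted potential games is not uniform. He conjectured that each individual play nevertheless converges at rate $1/t$, in payoff terms and in strategy terms.

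Ties are the main obstacle. Equilibria can form singular continua, indifferent players can move freely, and an action might return to favor infinitely often.

Our starting point comes from another subject. Karagodin, Ge, Polyanskiy and Rigollet (2025) split the residual stream of a transformer into a direction and a magnitude. The direction follows a gradient-like flow whose speed is set by the magnitude. They keep the magnitude in the state, compactify it, and apply a Łojasiewicz argument at infinity. Fictitious play has the same form, with counts as the residual stream and beliefs as the direction. We use this to answer the following question:

<p align="center"><i>How fast does fictitious play settle when nothing is assumed about ties?</i></p>

**Related Work.** To our knowledge, the strongest earlier result on the conjecture is due to Swenson and Kar (2017) and Swenson, Murray and Kar (2018). They prove convergence to a pure equilibrium at the conjectured rate, for *regular* potential games and *almost every* initial belief. For two players, the improvement principle of Monderer and Sela (1997) controls switching under nondegeneracy assumptions; see also Berger (2007). Panageas et al. (2023) show that discrete-time play can need exponentially many rounds in the size of the game. Our bounds concern the tail of a fixed play.

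Two of our techniques have identifiable sources. Extracting exponents along a trajectory by curve selection is modeled on Kurdyka, Mostowski and Parusiński (2000). The volume argument of Appendix C follows Swenson, Murray and Kar (2018).

**Our contributions.** Theorem 3.1 proves locking for every game, initial belief and tie-breaking rule, and yields the payoff half of the conjecture. Theorems 4.1 and 4.2 decide the strategy half for every number of players. They also remove "almost every" from the rate in regular games, while Theorem 4.3 removes "regular" from the almost-everywhere result. Proposition 4.4 gives a polynomial rate in discrete time.

## 2 Normalized Best-Response Dynamics

### 2.1 Potential games

There are $n$ players with disjoint finite action sets $A_i$. Put $A=\bigcup_iA_i$ and $X=\prod_i\Delta(A_i)\subset\mathbb R^A$. In a *weighted potential game* there are a multilinear function $\Phi$ and weights $w_i>0$ such that a unilateral deviation changes player $i$'s payoff by $w_i$ times the change in $\Phi$. Best responses therefore depend only on $\Phi$.

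For $a\in A_i$ write $\Phi_a(x)=\Phi(a,x_{-i})$. Define the *slack* of $a$ and the *Nash gap* by

$$
R_a(x)=\max_{b\in A_i}\Phi_b(x)-\Phi_a(x),\qquad G(x)=\sum_{a\in A}x_aR_a(x).
$$

Up to the weights, $G$ is the sum of the players' gains from deviating. The equilibrium set is $\mathcal E=\{G=0\}$, and the best responses are

$$
\mathrm{BR}(x)=\{b\in X:\ b_aR_a(x)=0\text{ for all }a\}.
$$

### 2.2 Fictitious play

A *play* is a Lipschitz curve of counts $N:[1,\infty)\to\mathbb R^A$ with $N(1)\in X$ and

$$
\dot N(t)\in\mathrm{BR}(x(t))\ \text{ for a.e. }t,\qquad x(t)=N(t)/t .
$$

We measure convergence in payoffs by $G$ and convergence in strategies by the $\ell_1$ distance to $\mathcal E$. The conjecture then states that every play satisfies

$$
G(x(t))=O(1/t)\qquad\text{and}\qquad \operatorname{dist}(x(t),\mathcal E)=O(1/t).
$$

Throughout, constants may depend on the play.

### 2.3 Speed regulation formulation

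Table 1 matches fictitious play with the Peri-LN dynamics studied by Karagodin et al. (2025).

*Table 1: Two normalized dynamics.*

| | Peri-LN | Fictitious play |
|---|---|---|
| State | token | a player's counts |
| Magnitude | $\ell_2$ norm | $\ell_1$ norm, equal to $t$ |
| Direction | point of the sphere | point of the simplex |
| Increment | point of the ball best aligned with attention | point of the simplex best aligned with $\nabla\Phi$ |

The beliefs obey

$$
\boxed{\ \dot x=\frac1t\,(\dot N-x)\ }
$$

which is autonomous in the time $\tau=\log t$. Now take *any* absolutely continuous curve $N\ge0$ along which each player's counts sum to $t$. Since $\sum_{a\in A_i}(\dot N_a-x_a)=0$, the chain rule gives

$$
t\frac{d}{dt}\Phi(x)=G(x)-\sum_{a}\dot N_aR_a(x). \tag{1}
$$

Along a play the last sum vanishes. Thus $\varphi(t)=\Phi(x(t))$ is $C^1$, satisfies $t\dot\varphi=G$, and converges.

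## 3 Finite-time locking

The Łojasiewicz lemma of Karagodin et al. requires velocities that are comparable to the gradient after a time change. This fails here, because an arbitrarily small advantage moves a player at full speed. If $\Phi$ is constant, beliefs need not even converge. We therefore give each *action* its own magnitude $N_a$. These are monotone, so they have limits $L_a\in[0,\infty]$.

Call $a$ *persistent* if $N_a(t)<L_a$ for all $t$, and let $S$ be the set of persistent actions. These are the actions used at arbitrarily late times.

**Theorem 3.1.** *For every play of a finite weighted potential game there is $T<\infty$ such that*

$$
R_a(x(t))=0\qquad\text{for all }a\in S\text{ and all }t\ge T .
$$

*Moreover, $\varphi$ is semialgebraic on $[T,\infty)$.*

The proof is in Appendix D. The payoff half of the conjecture follows at once.

**Corollary 3.2.** *Every play satisfies $G(x(t))=O(1/t)$ and $\varphi(\infty)-\varphi(t)=O(1/t)$.*

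Indeed, for large $t$ we have $N_a(t)=L_a<\infty$ for all $a\notin S$, so

$$
G(x(t))=\frac1t\sum_{a\notin S}L_aR_a(x(t)).
$$

The second bound follows by integrating $\dot\varphi=G/t$. The rate is attained whenever a strictly dominated action has positive initial weight.

## 4 Terminal rates

### 4.1 Prelude: a slow three-player play

A small gap need not put beliefs equally close to equilibrium. Fix $k\ge2$. Player 1 chooses $(y,p)\in\{0,1\}^2$, player 2 chooses $(z_1,\dots,z_{k-1})\in\{0,1\}^{k-1}$, and player 3 chooses $\lambda\in\{-1,1\}^k$. With $z_0=1$ and $z_k=y$, everyone receives

$$
\Phi=-y+\sum_{j=1}^k\lambda_j(z_j-pz_{j-1}). \tag{2}
$$

**Theorem 4.1.** *The game (2) has a play with $\operatorname{dist}(x(t),\mathcal E)=\Theta(t^{-1/k})$.*

Player 3's indifference enforces $p^k=y$, while $y$ decays like $1/t$. Adding dummy players extends the example to every $n\ge3$.

### 4.2 Rates in strategies

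An equilibrium is *regular* if two conditions hold. Every best response belongs to its support, and the equations of indifference among the supported actions have a nonsingular Jacobian on the supporting face.

**Theorem 4.2.** *Consider any play of a finite weighted potential game.*

1. *If $n\le2$, then $\operatorname{dist}(x(t),\mathcal E)=O(1/t)$.*
2. *If all equilibria are regular, then $x(t)$ converges to one of them at rate $O(1/t)$.*
3. *In general, $\operatorname{dist}(x(t),\mathcal E)=O(t^{-\alpha})$, where $\alpha>0$ depends only on the game.*

By Theorem 4.1, no single $\alpha$ works for all three-player games.

### 4.3 Typical initial beliefs

Two actions $a\ne b$ of one player are *duplicates* if $\Phi_a\equiv\Phi_b$.

**Theorem 4.3.** *In a finite weighted potential game without duplicates, Lebesgue-almost every initial belief has a unique play. This play makes finitely many switches and then repeats one pure equilibrium forever. With or without duplicates, every play from almost every initial belief satisfies $\operatorname{dist}(x(t),\mathcal E)=O(1/t)$.*

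### 4.4 Discrete time

Identity (1) also gives a rate for the classical recursion

$$
x(t+1)=x(t)+\frac{b(t)-x(t)}{t+1},\qquad b(t)\in\mathrm{BR}(x(t)).
$$

**Proposition 4.4.** *Every such sequence in a finite weighted potential game satisfies*

$$
G(x(t))=O\Big(\sqrt{\log t/t}\Big),\qquad \min_{t\le s\le2t}G(x(s))=O(\log t/t).
$$

## 5 Limitations

**Theoretical limitations.** The proof gives no bound on the locking time. The constants in the rates cannot be uniform over plays, as Harris already showed. We do not claim locking in discrete time, nor that Proposition 4.4 is sharp.

**Scope of the model.** The slow play of Theorem 4.1 uses mixed best responses at lasting ties. Such ties are necessary: by Theorem 3.1, a play whose best response is unique at arbitrarily late times eventually repeats one pure profile. Ordinal potential games are not covered, because (1) fails for them.

## A Proof of Theorem 4.1

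Expression (2) is affine in each player's variables. It therefore remains valid for mixed strategies when each variable is replaced by its mean.

Start with $y=p=z_j=1$ and with player 3 mixing uniformly. At time $t$, the players act as follows:

- Player 1 plays $y=0$, and plays $p=1$ with probability $(1-1/k)t^{-1/k}$.
- Player 2 plays each $z_j=1$ independently with probability $(1-j/k)t^{-j/k}$.
- Player 3 mixes uniformly.

The beliefs then have means

$$
y=t^{-1},\qquad p=t^{-1/k},\qquad z_j=t^{-j/k},\qquad\lambda=0 .
$$

Every bracket in (2) vanishes, so player 3 is indifferent. Since $\lambda=0$, player 2 is indifferent and player 1's best responses are the actions with $y=0$. Hence this is a play.

Consider an equilibrium with $|\lambda_j|<1$ for all $j$. Optimality for player 3 forces every bracket to vanish, so $y=p^k$. The coefficient of $y$ is $\lambda_k-1<0$, so $y=0$ and then $p=0$. Thus every equilibrium has $p=0$ or some $|\lambda_j|=1$. Means are $1$-Lipschitz in $\ell_1$, so $\operatorname{dist}(x(t),\mathcal E)\ge t^{-1/k}$.

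Conversely, $x(t)$ is within $O(t^{-1/k})$ of the equilibrium in which players 1 and 2 play zero and player 3 mixes uniformly. ∎

## B Proof of Theorem 4.2

*Part 1.* For $n\le2$ the functions $\Phi_a$ are affine. Consider the polytope of those $x\in X$ with

$$
x_a=0\quad(a\notin S),\qquad \Phi_a(x)\ge\Phi_b(x)\quad(a\in S\cap A_i,\ b\in A_i).
$$

It is contained in $\mathcal E$. By Theorem 3.1, $x(t)$ violates these constraints by $O(1/t)$. The polytope is nonempty, since it contains the limit points of $x(t)$. By Hoffman (1952), the distance to a nonempty polyhedron is at most a constant times the largest violation.

*Part 2.* Regular equilibria are isolated. The limit set of $x(t)$ is connected and lies in $\mathcal E$, so $x(t)\to x^*$. Every action in the support of $x^*$ is persistent. Every persistent action is a best response at $x^*$ by Theorem 3.1, so $S$ equals the support.

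The projection of $x(t)$ onto the supporting face is within $O(1/t)$ of $x(t)$. It therefore satisfies the indifference equations up to $O(1/t)$. By the inverse function theorem it is within $O(1/t)$ of $x^*$.

*Part 3.* The function $G$ is continuous and semialgebraic on the compact set $X$. The Łojasiewicz inequality (Bochnak et al., 1998) gives $\operatorname{dist}(x,\mathcal E)\le CG(x)^\alpha$. Apply Corollary 3.2. ∎

## C Proofs of Theorem 4.3 and Proposition 4.4

### C.1 Proof of Theorem 4.3

Assume first that there are no duplicates. In the time $\tau=\log t$, plays solve $x'\in\mathrm{BR}(x)-x$. Use affine coordinates on each simplex and put $\ell=\dim X$. Interior initial points stay interior.

*Step 1. An exceptional set.* Let $P_1,\dots,P_m$ be the pairwise nonproportional irreducible factors of the nonzero polynomials $\Phi_a-\Phi_b$, for $a\ne b\in A_i$. All ties lie in $H=\bigcup_j\{P_j=0\}$. For a pure profile $b$, put $Q_{j,b}(x)=\nabla P_j(x)\cdot(b-x)$. Let $Z\subset X$ be the union of the sets

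$$
\{P_j=P_l=0\}\quad(j\ne l),\qquad \{P_j=Q_{j,b}=0\}\quad(P_j\nmid Q_{j,b}).
$$

Each is cut out by two coprime polynomials, so $Z$ is closed and $\dim Z\le\ell-2$. Its $\delta$-neighborhood $Z_\delta$ therefore has volume $O(\delta^2)$ (Yomdin and Comte, 2004).

*Step 2. Crossings.* At a point $x\in H\setminus Z$, exactly one $P_j$ vanishes. If player $i$ has a tie at $x$, then $P_j$ divides a polynomial that does not involve $x_i$, so $P_j$ does not involve $x_i$. Hence every player appearing in $P_j$ has a unique, constant best response near $x$. It follows that all solutions near $x$ satisfy

$$
\frac{d}{d\tau}P_j=Q_{j,b}
$$

for one fixed pure profile $b$.

If $P_j\mid Q_{j,b}$, Grönwall's inequality prevents solutions from entering $H$ near $x$. Otherwise $Q_{j,b}(x)\ne0$, and all solutions cross transversally. On the two sides the best responses are constant pure profiles $b^-$ and $b^+$, so solutions are locally unique in both time directions. The crossing multiplies the Jacobian determinant of the flow by $Q_{j,b^+}(x)/Q_{j,b^-}(x)=1$.

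A solution starting outside $H$ is therefore unique up to its first hitting time $\tau_Z$ of $Z$. Before that time it meets $H$ only at isolated instants. Let $O_\tau$ be the set of interior initial points outside $H$ with $\tau_Z>\tau$ and $x(\tau)\notin H$. On $O_\tau$ the time-$\tau$ map is an injective local diffeomorphism with Jacobian determinant $e^{-\ell\tau}$.

*Step 3. Almost no solution reaches $Z$.* Let $Y$ be the set of interior initial points outside $H$ with $1/T\le\tau_Z\le T$. Speeds are bounded, so for small $\delta$ each such solution spends time at least $c\delta$ in $Z_\delta\setminus H$ before $\tau_Z$. By Fubini's theorem and Step 2,

$$
c\delta\operatorname{vol}(Y)\le Te^{\ell T}\operatorname{vol}(Z_\delta)=O(\delta^2).
$$

Thus $Y$ is null for every $T$.

*Step 4. Conclusion.* Almost every initial belief now has a unique play, with finitely many ties in each bounded time interval. By Theorem 3.1, two persistent actions of one player would be tied at all late times. So each player has exactly one persistent action. Then $x(t)$ converges to this pure profile at rate $1/t$, and the profile is an equilibrium because $G\to0$.

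Finally, merging duplicates is a linear surjection through which $\Phi$ factors. It sends plays to plays, and preimages of null sets are null. Preimages of equilibria consist of equilibria, which gives the last assertion. ∎

### C.2 Proof of Proposition 4.4

Write $G_t=G(x(t))$. Taylor's formula gives

$$
\Phi(x(t+1))=\Phi(x(t))+\frac{G_t}{t+1}+O(t^{-2}), \tag{3}
$$

so $\Phi(x(t))$ has a limit $\Phi^*$. Put $V=\Phi^*-\Phi$. We claim that for some $C,\alpha>0$,

$$
G\ge V-CV_+^{1+\alpha}\quad\text{on }X. \tag{4}
$$

Only small positive values of $V$ matter. If they occur, choose semialgebraically a minimizer $y(s)$ of $G$ on $\{V=s\}$ for each small $s>0$, and set $N(t)=t\,y(1/t)$. Each $N_a$ is nonnegative and semialgebraic. It is therefore eventually nondecreasing, or it decreases to a finite limit with $\dot N_a=O(t^{-1-\alpha})$. Identity (1) gives $G(y(1/t))\ge1/t-Ct^{-1-\alpha}$, which proves (4).

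Let $V_t=V(x(t))$ and $e_t=t(V_t)_+$. By (3) and (4),

$$
e_{t+1}\le e_t+C(V_t)_+^{1+\alpha}+C/t .
$$

Since $V_t\to0$, for every $\eta>0$ we eventually have $e_{t+1}\le(1+\eta/t)e_t+C/t$. Hence $e_t=O(t^\eta)$. For small $\eta$ this makes $(V_t)_+^{1+\alpha}$ summable, so $e_t=O(\log t)$.

Summing (3) now gives $\sum_{s\ge t}G_s/s=O(\log t/t)$, which proves the second bound. Also $|G_{s+1}-G_s|\le C/s$, so $G_s\ge G_t/2$ for $t\le s\le t(1+cG_t)$. The same sum is therefore at least $c'G_t^2$, which proves the first bound. ∎

## D Locking

### D.1 Proof outline

**A compact state space.** We compactify the counts so that the play converges to a corner. Every tame curve tending to this corner has increasing counts. By (1), at each of its points it gains potential no faster than fictitious play would.

**Asymptotics of the potential.** This comparison forces $\varphi$ to agree with an algebraic function to all orders in $1/t$.

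**Exact agreement.** A Łojasiewicz inequality shows that the error vanishes in finite time. The equality case of (1) then gives locking.

### D.2 The compact state space

Fix a play. Let $\Omega$ be the set of $N\ge0$ satisfying three conditions:

- all players have the same total count $t\ge1$;
- $N_a=L_a$ for $a\notin S$;
- $N_a<L_a$ for $a\in S$.

Give $\Omega$ the coordinates

$$
v_a=\frac1{1+N_a}-\frac1{1+L_a}\in(0,1]\quad(a\in S),\qquad |v|=\max_av_a .
$$

The play eventually lies in $\Omega$, and $v(t)\to0$. Through $x=N/t$, we regard $t,\Phi,G,R_a$ as semialgebraic functions of $v$. The function $t$ extends continuously to $\overline\Omega$ with values in $[1,\infty]$. Every player has an action with $L_a=\infty$, so $t(0)=\infty$.

*Definable* means definable in the real field with all power functions $s\mapsto s^r$, $r\in\mathbb R$. This structure is o-minimal and polynomially bounded (Miller, 1994a). We use four standard facts (van den Dries, 1998; Miller, 1994b; Bochnak et al., 1998).

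- **(T1)** A definable function on an interval is $C^1$ near each endpoint, with derivative of constant sign.
- **(T2)** Every point in the closure of a definable set is the limit of a definable curve in that set.
- **(T3)** As $t\to\infty$, a definable $f$ is eventually zero or satisfies $f\sim\kappa t^r$ with $\kappa\ne0$. In the latter case $t\dot f/f\to r$. In particular, $t\dot f\to0$ if $f$ is bounded.
- **(T4)** For a semialgebraic family of planar sets with empty interior, there is $D$ such that each member lies in the zero set of a nonzero polynomial of degree at most $D$. A semialgebraic function whose graph lies in such a zero set has Puiseux expansions at $0^+$ and $\infty$ with exponents in $\frac1{D!}\mathbb Z$.

Whenever a definable function $c(t)$ is used below, we restrict $\Omega$ to values of $t$ large enough that $c$ is $C^1$. We write $y_\pm=\max(\pm y,0)$.

A definable $C^1$ curve in $\Omega$, parametrized by $t$, is *admissible* if $\dot N_a>0$ for all $a\in S$. By (1), along an admissible curve

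$$
t\frac{d}{dt}\Phi\le G,\quad\text{with equality only where }R_a=0\text{ for all }a\in S. \tag{5}
$$

**Lemma 1 (one-sided curve selection).** *Let $B\subset\Omega$ be definable, let $f:B\to\mathbb R^k$ be bounded and definable, and let $\Gamma$ be the closure of its graph. Suppose a definable set $\Gamma'\subset\Gamma$ contains points with $|v|$ arbitrarily small or zero. Then $(v,f(v))$ converges to a point of $\Gamma'$ along some admissible curve in $B$, as $t$ increases.*

*Proof.* We first find $(\bar v,\bar y)\in\Gamma'$ in the closure of the graph of $f$ over

$$
B'=\{v\in B:\ v_a>\bar v_a\text{ for all }a\in S\}.
$$

If $\Gamma'$ has a point with $\bar v=0$, take it, since then $B'=B$.

Otherwise, compactness and (T2) give a continuous definable curve $(\bar v(s),\bar y(s))\in\Gamma'$, $0<s<s_1$, with $\bar v(s)\to0$ as $s\to0$. After decreasing $s_1$, each $\bar v_a$ is identically zero or strictly increasing. Take the point with parameter $s_0\in(0,s_1)$.

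For $s>s_0$, all points of $B$ close enough to $\bar v(s)$ lie in $B'$. In the increasing coordinates this holds because $\bar v_a(s)>\bar v_a(s_0)$. In the others it holds because $v_a>0$ on $\Omega$. So $(\bar v(s),\bar y(s))$ lies in the closure of the graph over $B'$, and we let $s\downarrow s_0$.

Now apply (T2) to the graph over $B'$. Along the resulting curve each $v_a-\bar v_a$ is positive and tends to zero. By (T1), it eventually decreases with nonzero derivative. Hence $t$ and all $N_a$ with $a\in S$ increase with nonzero derivative, and we may parametrize by $t$. ∎

**Lemma 2 (barriers).** *For every definable $c$ there is $\varepsilon>0$ with the following property. At every $v\in\Omega$ with $|v|\le\varepsilon$ and $\Phi=c(t)$, we have $G\ge t\dot c(t)$. Equality implies $R_a=0$ for all $a\in S$.*

*Proof.* If the violating points accumulated at $0$, Lemma 1 would give an admissible curve of them. Along it $\frac{d}{dt}\Phi=\dot c$, contradicting (5). ∎

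### D.3 Asymptotics of the potential

Call a function of $t$ *flat* if it is $O(t^{-r})$ for every $r$.

**Lemma 3 (power laws).** *For every definable $c$, either $\varphi-c$ is flat, or*

$$
\varphi-c=\kappa t^{-p}+O(t^{-p-\alpha})\qquad\text{for some }\kappa\ne0,\ p\in\mathbb R,\ \alpha>0 .
$$

*Proof.* For $p\in\mathbb R$ put $u(t)=t^p(\varphi(t)-c(t))$.

*Step 1. The function $u$ has a limit in $[-\infty,\infty]$.* Otherwise, Sard's theorem for $C^1$ functions of one variable gives a regular value $\kappa$ strictly between $\liminf u$ and $\limsup u$. At arbitrarily late times we then have $u=\kappa$ and $\dot u<0$. This contradicts Lemma 2 for $c+\kappa t^{-p}$.

*Step 2. A limit $0$ or $\pm\infty$ is approached at a power rate.* Define

$$
\Lambda(y,t)=\begin{cases}t^p(y-c(t))&\text{if }u\to0,\\[2pt] -t^{-p}/(y-c(t))&\text{if }u\to\pm\infty .\end{cases}
$$

Where these make sense on $\Omega$, put $U=\Lambda(\Phi,t)$ and $W=G\,\partial_y\Lambda+t\,\partial_t\Lambda$. Along the play, $U\to0$ and $t\dot U=W$. Along admissible curves $t\dot U\le W$, by (5) and $\partial_y\Lambda>0$. We show that $U=O(t^{-\alpha})$ along the play.

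*Negative values.* We claim that for some $\eta,\varepsilon>0$,

$$
W\ge\eta|U|\qquad\text{whenever }|v|\le\varepsilon\text{ and }-\varepsilon\le U<0 .
$$

If not, apply Lemma 1 with $B=\{-1<U<0\}$, $f=(U,\min\{1,W_+/|U|\})$, and $\Gamma'$ the origin. We obtain an admissible curve with $t\to\infty$, $U\to0$ and $W_+/|U|\to0$. But (T3) gives $W/|U|\ge t\dot U/|U|\to r>0$, a contradiction. The claim shows that $t^\eta U_-$ is eventually nonincreasing along the play.

*Positive values.* Take $B=\{0<U<1\}$ and $f=\min\{1,UW_-\}$. Let $\Gamma'$ consist of the points $(\bar v,\bar f)\in\Gamma$ with $t(\bar v)=\infty$ and $\bar f>0$. Along any admissible curve in $B$ with $t\to\infty$, (T3) gives $t\dot U\to0$. Hence $W_-\to0$ and $f\to0$. By Lemma 1, there is therefore $\varepsilon>0$ such that $\Gamma'$ has no point with $|\bar v|\le\varepsilon$.

By compactness, the supremum of $f$ over $\{v\in B:|v|\le\varepsilon,\ t(v)=t\}$ tends to zero as $t\to\infty$, with $\sup\emptyset=0$. It is definable, hence $O(t^{-\gamma})$ for some $\gamma>0$. Along the play this gives

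$$
\frac{d}{dt}U_+^2\ge-Ct^{-1-\gamma}.
$$

Integrating from $t$ to $\infty$ yields $U_+^2=O(t^{-\gamma})$.

*Step 3. Conclusion.* If $\varphi-c$ is not flat, let $p=\sup\{r:\varphi-c=O(t^{-r})\}$, a finite number. By Step 2, a limit $0$ or $\pm\infty$ of $u$ would contradict the definition of $p$. So $u\to\kappa\in\mathbb R\setminus\{0\}$. Applying Step 2 to $c+\kappa t^{-p}$ gives the error term. ∎

The exponents obtained by iterating Lemma 3 could a priori accumulate. The next lemma prevents this.

**Lemma 4 (approximants of bounded degree).** *There is an integer $D$, depending only on $\Omega$ and the game, with the following property. Let $c$ be definable, let $\varphi-c=O(t^{-r})$, and let $r'<r$. Then $\theta-c=O(t^{-r'})$ for some semialgebraic $\theta$ satisfying $P(t,\theta(t))=0$, where $P\ne0$ is a polynomial of degree at most $D$.*

*Proof.* With $\inf\emptyset=+\infty$, define

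$$
M_{\varepsilon,K}(t,y)=Ky+\inf\{G(v):\ v\in\Omega,\ |v|\le\varepsilon,\ t(v)=t,\ \Phi(v)=y\}.
$$

This is semialgebraic in $(\varepsilon,K,t,y)$ and does not involve $c$. Call $y$ *ordinary* if, near $y$, the function $M_{\varepsilon,K}(t,\cdot)$ is identically $+\infty$, or is finite, continuous, and either constant or strictly monotone. Call the other values *breakpoints*.

The breakpoints form a semialgebraic set, finite over each $(\varepsilon,K,t)$. For fixed $(\varepsilon,K)$ and large $t$ they are the graphs of finitely many semialgebraic functions $\theta_j(t)$. By (T4), these satisfy polynomial equations of degree at most some $D$ independent of $(\varepsilon,K)$.

Choose $r'<K<r''<r$, and put $c^+=c+t^{-r'}$ and $c^-=c-t^{-r''}$. Then $c^-<\varphi<c^+$ eventually. Choose $\varepsilon$ so that Lemma 2 applies to both $c^\pm$. It suffices to show that some $\theta_j$ eventually lies in $[c^-,c^+]$.

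Suppose not. By definability, this interval eventually contains no breakpoint, so $M=M_{\varepsilon,K}$ is monotone in $y$ on it. For large $t$,

$$
t\dot\varphi+K\varphi\ \ge\ M(t,\varphi)\ \ge\ \min_\pm M(t,c^\pm)\ \ge\ \min_\pm\,(t\dot c^\pm+Kc^\pm).
$$

For $h=\varphi-c$ and large $t$, this reads

$$
t\dot h+Kh\ge\min\{(K-r')t^{-r'},\,(r''-K)t^{-r''}\}=(r''-K)t^{-r''}.
$$

Multiply by $t^{K-1}$ and integrate to infinity. Since $t^Kh\to0$, we get $h\le-t^{-r''}$, which contradicts $h=O(t^{-r})$. ∎

### D.4 Proof of Theorem 3.1

*Step 1. An expansion to all orders.* Let $q=D!$, with $D$ from Lemma 4. We construct polynomials $c_k$ in $t^{-1/q}$ with $\varphi-c_k=o(t^{-k/q})$. Start from $c_0=\varphi(\infty)$.

If $\varphi-c_k$ is flat, put $c_{k+1}=c_k$. Otherwise Lemma 3 gives

$$
\varphi=c_k+\kappa t^{-p}+O(t^{-p-\alpha}),\qquad p>k/q .
$$

Lemma 4, applied to $c_k+\kappa t^{-p}$, gives $\theta$ with $\theta-c_k\sim\kappa t^{-p}$. By (T4), $p\in\frac1q\mathbb Z$. So $c_{k+1}=c_k+\kappa t^{-p}$ works.

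*Step 2. The expansion is algebraic.* Let $\mathcal P_r$ be the vector space of polynomials $P$ of degree at most $D$ with $P(t,\varphi(t))=O(t^{-r})$. For $r>0$, Step 1 and Lemma 4 give a root $\theta$ of a nonzero polynomial $P$ of degree at most $D$ with $\varphi-\theta=O(t^{-r-D})$. Since $\varphi$ is bounded, this $P$ lies in $\mathcal P_r$.

The spaces $\mathcal P_r$ are thus nonzero, nested and finite-dimensional. Hence $P(t,\varphi(t))$ is flat for some $P\ne0$. Factor

$$
P(t,y)=p_0(t)\prod_j(y-\zeta_j(t))
$$

for large $t$, with complex roots $\zeta_j$ whose real parts are semialgebraic. Then $\prod_j|\varphi-\operatorname{Re}\zeta_j|$ is flat. By Lemma 3, each factor is flat or asymptotic to a nonzero multiple of a power of $t$. So $\varphi-c$ is flat for some semialgebraic $c$.

On $\Omega$, put $h=\Phi-c(t)$ and $W=G-t\dot c(t)$. Then $t\dot h=W$ along the play, and $t\dot h\le W$ along admissible curves.

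*Step 3. The error is eventually nonpositive.* There are $K,\varepsilon>0$ such that $W\ge-Kh$ whenever $h>0$ and $|v|\le\varepsilon$. Otherwise, apply Lemma 1 with $B=\{h>0\}$, $f=h/(h+W_-)$, and $\Gamma'$ the origin. It gives an admissible curve with $t\to\infty$ and $t\dot h/h\to-\infty$, contradicting (T3).

So if $h$ were positive at a sufficiently late time of the play, $t^Kh$ would be nondecreasing from then on. This is impossible because $h$ is flat.

*Step 4. The error vanishes in finite time.* On $B=\{-1<h<0\}$ put

$$
\omega=\frac{|h|}{|h|+W_+},\qquad f=(h,\omega).
$$

Let $\Gamma'$ consist of the points of $\Gamma$ with $t(\bar v)<\infty$, $\bar h=0$ and $\bar\omega>0$. Along an admissible curve converging to such a point, we would eventually have $W\le C|h|$. Then $t^C|h|$ would be nondecreasing, so $h$ could not tend to zero at a finite time. By Lemma 1, there is therefore $\varepsilon>0$ such that $\Gamma'$ has no point with $|\bar v|\le\varepsilon$.

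By compactness, for each fixed $T$ the semialgebraic function

$$
\psi(T,s)=\sup\{\omega(v):\ v\in B,\ |v|\le\varepsilon,\ t(v)\le T,\ |h(v)|\le s\}
$$

tends to zero as $s\to0$. By (T4), there is a rational $\beta\in(0,1)$, independent of $T$, such that $\psi(T,s)\le s^\beta$ for all sufficiently small $s$. Let $s_0(T)\in(0,1]$ be maximal such that this holds for all $s<s_0(T)$. The function $s_0$ is semialgebraic, so $s_0(T)\ge T^{-m}$ for some $m$ and all large $T$.

Along the play $h$ is flat, so $|h|<t^{-m}$ eventually. At late times with $h<0$ we thus have $\omega\le|h|^\beta$. This gives the Łojasiewicz inequality

$$
W\ge\tfrac12|h|^{1-\beta},\qquad\text{and hence}\qquad \frac{d}{dt}|h|^\beta\le-\frac{\beta}{2t}.
$$

Since $\int^\infty dt/t=\infty$, the function $h_-$ reaches zero and stays there. Together with Step 3, this shows that $\varphi=c$ for all large $t$.

*Step 5. Locking.* For all large $t$, the play satisfies $\Phi=c(t)$ and $G=t\dot\varphi=t\dot c(t)$. Since $v(t)\to0$, the equality case of Lemma 2 gives $R_a(x(t))=0$ for every $a\in S$ and all large $t$. ∎
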